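\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1.1in]{geometry}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\inr}[1]{\langle #1 \rangle}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\newcommand{\tO}{\widetilde{O}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cH}{\mathcal{H}}
\DeclareMathOperator{\tr}{tr}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Definition}[Theorem]{Definition}
\newtheorem{Corollary}[Theorem]{Corollary}
\newtheorem{Remark}[Theorem]{Remark}
\newtheorem{Question}[Theorem]{Question}
\numberwithin{equation}{section}

\def\proof{\noindent{\bf Proof.}\ \ }
\def\endproof{{\mbox{}\nolinebreak\hfill\rule{2mm}{2mm}\par\medbreak}}

\begin{document}
\title{Recovering a sparse vector planted in an arbitrary subspace}
\author{Claude}
\date{Autonomous unpublished manuscript}
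\maketitle

\begin{abstract}
We show that the computational thresholds of the planted sparse vector problem do not depend on the surrounding subspace being random. Let $v\in\R^n$ be a random vector with about $\rho n$ large coordinates, and let $V$ be \emph{any} fixed $d$-dimensional subspace. Given only $V+\R v$, a polynomial-time algorithm outputs a list that contains an approximation of $v$. Up to logarithmic factors, it needs $n\geq d+1/\rho+\rho^2d^2$ when the large coordinates have random signs, and $n\geq d+1/\rho+\rho d^{3/2}$ when they have the same sign. Both bounds match the low-degree lower bounds known for a Gaussian subspace. The second one closes the gap between $\rho d^{3/2}$ and $\rho^2d^2$ that Eppert, Mukherjee and Ghoshdastidar left open for imbalanced clusters.
\end{abstract}

\section{Introduction}
A basic task in unsupervised learning is to find a projection of the data that is sparse, or that splits off a small cluster. If the data consist of $n$ points, the values of all possible projections form a subspace of $\R^n$, the column space of the data matrix. The task is then to find a vector in that subspace that has few large coordinates. In this form it is the main step in dictionary learning \cite{SWW} and a standard model for projection pursuit \cite{EMG}.

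In the \emph{planted vector problem}, $v\in\R^n$ has independent coordinates that are distributed as a random variable $\xi$, and $V\subset\R^n$ is a subspace of dimension at most $d$ that does not depend on $v$. One is given $W=V+\R v$ and has to find $v$. We consider the following two types of signal.

\begin{Definition} \label{def:spiky}
Let $0<\rho\leq1$. A random variable $\xi$ is $\rho$-spiky if $\E\xi=0$, $\E\xi^2=1$ and $|\xi|\leq\rho^{-1/2}\log n$. Such a variable is balanced if $\E\xi^3=0$ and $\E\xi^4\geq1/\rho$. It is skewed if $|\E\xi^3|\geq\rho^{-1/2}/\log n$.
\end{Definition}

The standard balanced example is the Bernoulli--Rademacher variable, which takes each of the values $\pm\rho^{-1/2}$ with probability $\rho/2$ and vanishes otherwise. The standard skewed example is a standardized Bernoulli variable with parameter $\rho\leq1/3$, which describes two \emph{imbalanced clusters}. After changing $\rho$ by a constant factor, the definition also covers both examples with bounded symmetric noise added.

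The problem has been studied extensively when $V$ is spanned by independent Gaussian vectors. Linear programming succeeds when $\rho$ is below roughly $d^{-1/2}$ \cite{SWW,DH}. Denser vectors can be found by sum-of-squares relaxations \cite{BKS}, by alternating minimization \cite{QSW} and by spectral methods \cite{HSSS}. For balanced signals the threshold was identified by Mao and Wein \cite{MW}. In the next two statements, $\gg$ and $\ll$ hide powers of $\log n$.

\begin{Theorem} \label{thm:MW}
Let $V$ be Gaussian and let $\xi$ be a Bernoulli--Rademacher variable with $1/n\ll\rho\leq1/4$.
\begin{description}
\item{$\bullet$} If $n\gg d+\rho^2d^2$, a spectral algorithm recovers $v$.
\item{$\bullet$} If $n\ll\rho^2d^2$, polynomials of logarithmic degree cannot detect the presence of $v$.
\end{description}
\end{Theorem}

For skewed signals, Eppert, Mukherjee and Ghoshdastidar \cite{EMG} obtained bounds that do not match.

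\begin{Theorem} \label{thm:EMG}
Let $V$ be Gaussian and let $\xi$ be a standardized Bernoulli variable with a small parameter $\rho\geq d^{-1/2}$.
\begin{description}
\item{$\bullet$} If $n\gg\rho^2d^2$, gradient ascent finds a direction close to the one that separates the clusters.
\item{$\bullet$} If $n\ll\rho d^{3/2}$, polynomials of logarithmic degree cannot detect the presence of $v$.
\end{description}
\end{Theorem}

Much less is known when $V$ is not Gaussian. The method of \cite{BKS} needs a certificate that $V$ contains nothing resembling a sparse vector. The guarantees for independent component analysis in \cite{AY} require $n\gtrsim d^2$, and require $V$ to be spanned by independent sources with more than eight moments. Robust subspace recovery \cite{HM} applies to points in general position, but in the present setting it only reaches $\rho\sim1/d$. Lattice reduction \cite{ZSWB,DK} beats the lower bounds above, but it needs a noiseless discrete signal and a generic subspace.

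The assumption on $V$ matters, because $V$ represents everything in the data other than the signal. It may have heavy tails, outliers, clusters of its own, or whole subspaces of vectors that are sparser than $v$. The Gaussian analyses break down well before that. For example, the algorithm of Theorem \ref{thm:MW} relies on the leverage scores of $V$ having relative fluctuations of order $d^{-1/2}$, and this fails once half the rows of a Gaussian basis are doubled.

\begin{Question} \label{qu:main}
Can imbalanced clusters be recovered in polynomial time, by a method that tolerates noise, down to $n\approx\rho d^{3/2}$? More generally, can the thresholds $\rho^2d^2$ and $\rho d^{3/2}$ be reached with no assumption on $V$?
\end{Question}

The first part is the gap left in \cite{EMG}. For the second part one has to allow a list of answers. Indeed, if $V$ is spanned by $d$ independent copies of $v$, then $W$ has $d+1$ equally plausible planted vectors. Our main result answers both parts in the affirmative.

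\begin{Theorem} \label{thm:main}
There is an absolute constant $C_0$, and for every $\delta\in(0,1)$ there are constants $\rho_0>0$, $n_0$, $C_1$ and a randomized algorithm with the following property. Let $n\geq n_0$, let $\xi$ be $\rho$-spiky, and assume that either
\begin{description}
\item{(a)} $\xi$ is balanced, $\rho\leq\rho_0$ and $n\geq(d+1/\rho+\rho^2d^2)\log^{C_0}n$; or
\item{(b)} $\xi$ is skewed and $n\geq(d+1/\rho+\rho d^{3/2})\log^{C_0}n$.
\end{description}
Let $V\subset\R^n$ be any subspace of dimension at most $d$, and let $v$ have independent coordinates distributed as $\xi$. Given $V+\R v$, $d$, $\rho$ and the law of $\xi$, the algorithm runs in time $n^{C_1}$ and outputs a list that, with probability at least $1-\delta$, contains a vector $\hat v$ satisfying
$$
\|\hat v-v\|_2\leq\delta\|v\|_2.
$$
\end{Theorem}

Time is measured in arithmetic operations, and we assume that $\xi$ can be sampled. By conditioning, the theorem applies to any random subspace that is independent of $v$. We know of no earlier guarantee for an arbitrary subspace at either threshold.

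None of the terms in the conditions can be dropped. If $n\leq d$ one may take $V=\R^n$, and if $\rho n$ is small then $v$ typically has no large coordinates. The third terms match the low-degree lower bounds in Theorems \ref{thm:MW} and \ref{thm:EMG}, which are evidence of hardness rather than unconditional statements. That evidence applies to lists as well, since a list yields a test: check whether one of its members is close both to $W$ and to a non-zero vector with coordinates in the support of $\xi$.

\begin{Remark}
Exact recovery is impossible for a general $V$, since $V$ may contain coordinate vectors. Theorem \ref{thm:main} has other limitations that we do not claim are necessary. The accuracy is a fixed constant, the list is of polynomial rather than linear length, the law of $\xi$ is known, and dense balanced signals ($\rho>\rho_0$) are not covered.
\end{Remark}

When $V$ is Gaussian, the right member of the list is easy to select. This gives the answer in the exact setting of \cite{EMG}; the proof is in Appendix \ref{sec:gaussian}.

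\begin{Corollary} \label{cor:gaussian}
Fix $\delta\in(0,1)$, and let $\xi$ and $n$ be as in case (b), with $n$ large enough. Let $u\in\R^d$ be a unit vector and let $g$ be a standard Gaussian vector in $u^\perp$, independent of $\xi$. Given $2n$ independent copies of $\xi u+g$, one can find in polynomial time a unit vector $\hat u$ such that $\inr{\hat u,u}\geq1-\delta$ with probability at least $1-\delta$.
\end{Corollary}

The proof of Theorem \ref{thm:main} begins by planting more vectors. The algorithm adds to $W$ many independent copies of $v$ and then forgets which vectors it added. This has two effects. First, $V$ accounts for a vanishing fraction of the dimension, so that a convex program can be allowed to discard it. Second, $v$ is exchangeable with its copies, so it is enough to recover \emph{most} of the planted vectors. An estimate in the Frobenius norm then suffices, and we never have to follow the effect of $v$ itself on the program.

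Several ingredients come from earlier work. Exchangeability with synthetic variables is familiar from knockoffs \cite{BC}. Sums of Kronecker products of noise matrices are what produces the corresponding threshold in tensor PCA \cite{HSS}, so the exponent $3/2$ is the expected one for Gaussian $V$. The rounding of a tensor with bounded unfoldings by a Gaussian contraction is due to \cite{MSS,SS}, and the estimate of leverage scores from a uniform sample is from \cite{CLMMPS}.

\section{Proof of Theorem \ref{thm:main}}
For a matrix, $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$ are the operator, Frobenius and nuclear norms, and $\circ$ is the entrywise product. Functions are applied to vectors and matrices entrywise. The letters $c$ and $C$ denote positive absolute constants. We write $a\lesssim b$ if $a\leq b\log^Cn$ for large $n$, where $C$ does not depend on $C_0$. The symbol $\tO(b)$ stands for a number or a matrix of norm $\lesssim b$. An event is \emph{overwhelming} if its probability is $1-n^{-\omega(1)}$.

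Replacing $d$ by $\max\{d,\lceil1/\rho\rceil\}$ changes the hypotheses by a constant factor, so assume that $d\geq1/\rho$. Set $T=\lceil d\log^{C_0/3}n\rceil$ and
$$
\eta^2=\frac dT+\frac{T+\rho^2T^2}{n}\ \ \text{in case (a)},\qquad
\eta^2=\frac dT+\frac{T+\rho T^{3/2}}{n}\ \ \text{in case (b)}.
$$
In both cases $\rho T^{3/2}\leq\eta^2n$ and $\eta\leq C\log^{-C_0/6}n$. We take $C_0$ so large that each of the finitely many terms $\tO(\eta)$ below is $o(1)$.

The algorithm draws independent copies $v_2,\dots,v_T$ of $v_1=v$ and forms
$$
\widetilde W=V+\R v_1+\dots+\R v_T.
$$
From then on it uses only the orthogonal projection onto $\widetilde W$, the parameters, and fresh randomness. We denote by $x_i=(x_{i1},\dots,x_{iT})$ the $i$-th row of the matrix with columns $v_1,\dots,v_T$.

\vskip0.4cm
Our probabilistic tool is the matrix Bernstein inequality \cite[Theorem 6.1.1]{Tropp}, in the following form. Let $\Xi_i$ be independent random matrices whose dimensions are polynomial in $n$. If $\|\Xi_i\|\leq R$, and both $\|\sum\E\Xi_i\Xi_i^\top\|$ and $\|\sum\E\Xi_i^\top\Xi_i\|$ are at most $\nu$, then on an overwhelming event
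\begin{equation} \label{eq:bern}
\Bigl\|\sum_i(\Xi_i-\E\Xi_i)\Bigr\|\lesssim\sqrt\nu+R.
\end{equation}
In particular, for independent vectors with $\|r_i\|_2^2\leq R$,
\begin{equation} \label{eq:psd}
\Bigl\|\sum_ir_ir_i^\top\Bigr\|\leq2\Bigl\|\sum_i\E r_ir_i^\top\Bigr\|+\tO(R).
\end{equation}
When the bounds on the summands hold only on overwhelming events, we apply these inequalities to the summands restricted to those events. The summands are always bounded by a power of $n$, so their means change by $n^{-\omega(1)}$.

Call a function $\varphi$ \emph{admissible} if $\E\varphi(\xi)=0$, $\E\varphi(\xi)^2\lesssim1$ and $|\varphi(\xi)|\lesssim\rho^{-1/2}$. Since $\rho T\geq\log^{C_0/3}n$, \eqref{eq:bern} shows that on an overwhelming event $\|x_i\|_2^2\leq2T$ and $\|\varphi(x_i)\|_2^2\lesssim T$ for every $i$. Put
$$
\sigma^2=\E\xi^4-1,\qquad f(t)=\frac{t^2-1}{\sigma},\qquad
\psi(t)=\begin{cases}f(t)&\text{in case (a)},\\ t&\text{in case (b)},\end{cases}
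\qquad\kappa=\E\,\psi(\xi)\xi^2.
$$
Thus $\kappa=\sigma$ in case (a) and $\kappa=\E\xi^3$ in case (b). In both cases $\rho^{-1/2}\lesssim|\kappa|\leq\sigma\lesssim\rho^{-1/2}$, and the identity and $f$ are admissible.

\vskip0.4cm
The first step removes rows of large leverage and normalizes the rest. For a subspace $E\subset\R^n$ and a set of coordinates $I$, let
$$
\lambda_i(E,I)=\sup\{w(i)^2:\ w\in E,\ \|w|_I\|_2\leq1\}\in[0,\infty].
$$
The algorithm assigns each coordinate independently and uniformly to one of four sets $I_1,\dots,I_4$. It puts $I_0=I_3\cup I_4$ and
$$
J=\{i\in I_1\cup I_2:\ \lambda_i(\widetilde W,I_3)\leq15T/n\}.
$$
It then selects $D$ vectors in $\widetilde W$ whose restrictions to $I_0$ form an orthonormal basis of $\widetilde W|_{I_0}$ with respect to the uniform probability measure on $I_0$. Let $y_i\in\R^d{}'$, with $d'=D$, be the vector of their $i$-th coordinates.

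\begin{Lemma} \label{lemma:prep}
There are sets $J^-\subset J^+\subset I_1\cup I_2$, vectors $z_i$ and a matrix $\Gamma$, all determined by the partition and by $(x_i)_{i\in I_0}$, such that with probability $1-o(1)$:
\begin{description}
\item{(1)} $T\leq D\leq T+d$ and $\|\Gamma-I\|\lesssim\eta$. If $s_i=(x_i,z_i)\in\R^D$, then $y_i=As_i$ for $i\in I_0\cup J^+$, where $A^\top A=\Gamma$.
\item{(2)} $\|z_i\|_2^2\leq20T$ for $i\in J^+$, and $\sum_{i\in J^+}z_iz_i^\top\preceq4nI$.
\item{(3)} $|I_b|=n/4+\tO(\sqrt n)$ for $1\leq b\leq4$, and $|(I_1\cup I_2)\setminus J^-|\lesssim\eta^2n$.
\item{(4)} $J^-\subset J\subset J^+$ whenever $\max_i\|x_i\|_2^2\leq2T$.
\end{description}
\end{Lemma}

\proof The estimate on $|I_b|$ follows from \eqref{eq:bern}. Let $I$ be $I_3$ or $I_0$, let $X$ have rows $(x_i)_{i\in I}$, and let $P$ be the orthogonal projection onto $V|_I$. Apply \eqref{eq:bern} to $x_ix_i^\top$, with $R\lesssim T$ and $\nu\lesssim nT$, and to $(Pe_i)x_i^\top$, with $R\lesssim\sqrt T$ and $\nu\lesssim T$. This gives $X^\top X=|I|\,\mathrm{Id}+\tO(\sqrt{nT})$ and $\|PX\|\lesssim\sqrt T$. Hence, for all $w\in V$ and $t\in\R^T$,
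\begin{equation} \label{eq:orth}
\Bigl\|\Bigl(w+\sum_jt_jv_j\Bigr)\Big|_I\Bigr\|_2^2=(1+\tO(\eta))\bigl(\|w|_I\|_2^2+|I|\,\|t\|_2^2\bigr).
\end{equation}
It follows that $\lambda_i(\widetilde W,I_3)=(1+o(1))(\lambda_i(V,I_3)+\|x_i\|_2^2/|I_3|)$. Let $J^-$ and $J^+$ consist of the $i\in I_1\cup I_2$ for which $\lambda_i(V,I_3)$ is at most $T/n$ and $20T/n$, respectively. Then (4) holds.

Choose vectors in $V$ whose restrictions form an orthonormal basis of $V|_{I_0}$, again for the uniform probability measure, and let $z_i$ be the vector of their $i$-th coordinates. By \eqref{eq:orth}, together with $v_1,\dots,v_T$ they restrict to a basis of $\widetilde W|_{I_0}$ whose Gram matrix is $I+\tO(\eta)$. Let $\Gamma$ be the inverse of that matrix. Again by \eqref{eq:orth}, an element of $\widetilde W$ that vanishes on $I_0$ belongs to $V$, and therefore vanishes on $J^+$. The change of basis on $I_0$ thus remains valid on $J^+$, which proves (1).

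For $i\in J^+$ we have $\|z_i\|_2^2=|I_0|\lambda_i(V,I_0)\leq20T$. Next, condition on $I_3$ and let $J'=\{i\notin I_3:\lambda_i(V,I_3)\leq20T/n\}$. Let $p_i$ be the rows of an orthonormal basis of $V|_{I_3\cup J'}$ for the standard inner product. Each $i\in J'$ satisfies $\|p_i\|_2^2\leq20T/n$ and falls in $I_4$ independently with probability $1/3$. The sum of $p_ip_i^\top$ over $I_3\cup(J'\cap I_4)$ therefore has mean at least $I/3$, and by \eqref{eq:bern} it is at least $I/4$. Thus $\|w|_{J'}\|_2^2\leq4\|w|_{I_0}\|_2^2$ for every $w\in V$, and (2) follows.

Finally, let $\pi_i=\lambda_i(V,I_3\cup\{i\})$. This variable is independent of the event $\{i\in I_3\}$, and $\sum_{i\in I_3}\pi_i\leq d$; so $\sum_i\E\pi_i\leq4d$. If $i\notin I_3$ then $\pi_i=\lambda/(1+\lambda)$ for $\lambda=\lambda_i(V,I_3)$. Hence $\E|(I_1\cup I_2)\setminus J^-|\leq8dn/T$, and Markov's inequality gives (3).
\endproof

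From here on we condition on a partition and on rows $(x_i)_{i\in I_0}$ for which Lemma \ref{lemma:prep} holds. The rows $x_i$ with $i\in I_1\cup I_2$ remain independent. Put $m=n/4$. For $b=1,2$ let $J_b=J\cap I_b$ and $J_b^\pm=J^\pm\cap I_b$, and let $X_b$ and $Y_b$ have rows $(x_i)_{i\in J_b}$ and $(y_i)_{i\in J_b}$. Let $O$ be the orthogonal factor in the polar decomposition of $A$, so that $A$ and $A^{-\top}$ are both $O+\tO(\eta)$. For $j\leq T$ set
$$
u_j=Oe_j,\qquad w_j=A^{-\top}e_j,\qquad\mathcal U=\sum_{j=1}^Tu_j^{\otimes4},
$$
and let $U$ be the matrix with columns $u_j$. The vectors $u_j$ are orthonormal, and $\inr{w_j,y_i}=x_{ij}$.

\vskip0.4cm
The second step estimates $\mathcal U$ by a convex program. For $D\times D$ matrices, $M\otimes M'$ is the tensor with entries $M_{pq}M'_{rs}$. The operator and nuclear norms of a tensor of order four are those of the $D^2\times D^2$ matrix with rows $(p,r)$ and columns $(q,s)$, as in the Kronecker product. Its \emph{unfoldings} are the four $D\times D^3$ matrices obtained by singling out one index. Define
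$$
\cK=\{L:\ \|L\|_*\leq T\text{ and every unfolding of }L\text{ has norm at most }1\},\qquad
\|E\|_\cK=\frac1T\sup_{L\in\cK}\inr{L,E}.
$$
Then $\mathcal U\in\cK$, and $\|L\|_F^2\leq D$ for $L\in\cK$. Applying a contraction to any of the four indices maps $\cK$ into itself. Also,
\begin{equation} \label{eq:K}
\|E\|_\cK\leq\min\{\|E\|,\sqrt D\,\|E\|_F/T\},\quad\text{and}\quad
\|E\|_\cK\leq\|E\|_F/T\ \text{ if an unfolding of $E$ has rank one}.
\end{equation}
Changing one index at a time shows that
\begin{equation} \label{eq:close}
\Bigl\|\sum_j(Ae_j)^{\otimes4}-\mathcal U\Bigr\|_F+\Bigl\|\sum_jw_j^{\otimes4}-\mathcal U\Bigr\|_F\lesssim\eta\sqrt T.
\end{equation}

Let $\Pi_b$ be the orthogonal projection of $\R^{J_b}$ onto $\one^\perp$, and let $K=Y_1Y_2^\top$. For a $D\times D$ matrix $B$ and a $J_1\times J_2$ matrix $H$, put
$$
\cH(B)=\frac1{(m\kappa)^2}\cdot\begin{cases}\sigma^{-2}\,\Pi_1\bigl((Y_1BY_2^\top)\circ K\bigr)\Pi_2&\text{in case (a)},\\[2pt]
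\Pi_1Y_1BY_2^\top\Pi_2&\text{in case (b)},\end{cases}
\qquad
\Lambda(H)=\sum_{i,k}H_{ik}\,y_iy_i^\top\otimes y_ky_k^\top.
$$
Both maps are linear. For a constant $\eps=\eps(\delta)$, the algorithm finds $(B,H,L)$ such that
\begin{equation} \label{eq:program}
\begin{aligned}
&\|B\|\leq2,&&\|B-I\|_*\leq\eps T,\\
&H=\Pi_1H\Pi_2,\qquad&&\|H-\cH(B)\|\leq\eps/(m\sigma^2),\\
&L\in\cK,&&\|\Lambda(H)-L\|_\cK\leq\eps.
\end{aligned}
\end{equation}
This is a semidefinite feasibility problem of polynomial size. The role of $B$ is to delete the directions that come from $V$.

\begin{Lemma} \label{lemma:main}
Fix $\eps\in(0,1)$, and in case (a) assume that $\rho\leq c\eps$. On an overwhelming event:
\begin{description}
\item{(1)} the program \eqref{eq:program} is feasible, even with $\eps/2$ in place of $\eps$;
\item{(2)} every solution satisfies $\|L-\mathcal U\|_F^2\leq10\eps T$.
\end{description}
\end{Lemma}

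Because of the slack in (1), it is enough to solve the program to inverse polynomial accuracy. Before proving the lemma, let us see how to round a solution.

\begin{Corollary} \label{cor:round}
Let $\theta\in(0,1/10)$ and $\eps=\delta\theta^2/20$. Given $L\in\cK$ with $\|L-\mathcal U\|_F^2\leq10\eps T$, one can compute in time $n^{C/\theta^2}$ a list of unit vectors such that, on an overwhelming event, all but $\delta T/2$ of the vectors $u_j$ are within distance $C\theta$ of the list.
\end{Corollary}

\proof For a $D\times D$ matrix $G$, let $L[G]$ be the matrix with entries $\sum_{p,q}G_{pq}L_{pqrs}$. The matrices $u_ju_j^\top$ are orthonormal and $\mathcal U[u_ju_j^\top]=u_ju_j^\top$. Therefore
$$
\sum_j\|L[u_ju_j^\top]-u_ju_j^\top\|_F^2\leq10\eps T,
$$
and all but $\delta T/2$ of the summands are at most $\theta^2$. Fix such an index $j$.

Let $G$ have independent standard Gaussian entries, and write $G=\gamma u_ju_j^\top+G'$, where $\gamma=\inr{G,u_ju_j^\top}$ is independent of $G'$. A Gaussian series $\sum\gamma_kM_k$ of $D\times D$ matrices has expected norm at most $\sqrt{2\log(2D)}$ when $\|\sum M_kM_k^\top\|$ and $\|\sum M_k^\top M_k\|$ are at most $1$ \cite[Theorem 4.1.1]{Tropp}. For $L[G]$ these two quantities are the squared norms of two unfoldings. By Jensen's inequality,
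$$
\E\|L[G']\|\leq\E\|L[G]\|\leq2\sqrt{\log n}.
$$
Hence, with probability at least $n^{-C/\theta^2}$, both $\|L[G']\|\leq4\sqrt{\log n}$ and $\gamma\geq4\sqrt{\log n}/\theta$. On that event $\|L[G]/\gamma-u_ju_j^\top\|\leq2\theta$, so a top singular vector of $L[G]$ is within $C\theta$ of $\pm u_j$. Repeat with $n^{1+C/\theta^2}$ independent matrices $G$, and list both signs.
\endproof

The proof of Lemma \ref{lemma:main} rests on three estimates. The set $J$ depends on the rows it selects, so we work with the fixed sets $J^\pm$. An operator norm bound on $J^+$ passes to submatrices, and the rows outside $J^-$ are too few to matter.

\begin{Lemma} \label{lemma:gram}
Let $\varphi$ be admissible. On an overwhelming event, the matrix with rows $\varphi(x_i)$, $i\in(I_1\cup I_2)\setminus J^-$, has norm $\lesssim\eta\sqrt n$. Moreover, for $b=1,2$, we have $\|Y_b\|^2\leq10n$ and
$$
\|\varphi(X_b)\|^2\leq m\E\varphi(\xi)^2+\tO(\eta n),\qquad
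\|\varphi(X_b)^\top\one\|_2\lesssim\eta n,\qquad
\varphi(X_b)^\top Y_b=m\,\E[\xi\varphi(\xi)]\,U^\top+\tO(\eta n).
$$
The same estimates hold with $J_b^\pm$ in place of $J_b$.
\end{Lemma}

\proof We have $\sum_{J^+}\E s_is_i^\top\preceq4nI$ and $\|s_i\|_2^2\lesssim T$, so the first two claims follow from \eqref{eq:psd} and Lemma \ref{lemma:prep}. On the fixed set $J_b^-$, apply \eqref{eq:bern} to $\varphi(x_i)\varphi(x_i)^\top$, to $\varphi(x_i)$ and to $\varphi(x_i)s_i^\top$. Their means are $\E\varphi(\xi)^2I_T$, $0$ and $\E[\xi\varphi(\xi)](I_T,0)$. In each case $R\lesssim T$ and $\nu\lesssim nT$, so the deviation is $\lesssim\sqrt{nT}\leq\eta n$. By the first two claims, any set of rows from $J_b^+\setminus J_b^-$ adds $\tO(\eta n)$. It remains to use $|J_b^-|=m+\tO(\eta n)$ and $(I_T,0)A^\top=U^\top+\tO(\eta)$.
\endproof

The next estimate is needed only in case (a). It shows that $V$ is harmless in an entrywise product of two Gram matrices once it has been deleted from \emph{one} of the factors. This is why $\cH$ can be taken linear in $B$.

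\begin{Lemma} \label{lemma:hadamard}
In case (a), let $\varphi$ be the identity or $f$, and set $\chi(t)=t\varphi(t)-\E[\xi\varphi(\xi)]$. On an overwhelming event,
$$
\bigl(\varphi(X_1)\varphi(X_2)^\top\bigr)\circ K=\chi(X_1)\chi(X_2)^\top+\alpha\one^\top+\one\beta^\top+E,\qquad\|E\|\leq Cn+\tO(\eta n/\rho),
$$
where the vectors $\alpha$ and $\beta$ vanish if $\varphi=f$.
\end{Lemma}

\proof It suffices to prove the claim with $J_b^+$ in place of $J_b$, and in this proof all matrices are indexed by those sets. Note that $\sqrt\rho\,\chi$ is admissible. Thus $\|\chi(X_b)\|^2\lesssim n/\rho$ and $\|\chi(x_i)\|_2^2\lesssim T/\rho$.

Let $\Phi_i=\varphi(x_i)s_i^\top$, a $T\times D$ matrix with mean $\E[\xi\varphi(\xi)](I_T,0)$. The $(i,k)$ entry of the left-hand side is
$$
\inr{\varphi(x_i),\varphi(x_k)}\,s_i^\top\Gamma s_k=\inr{\Phi_i\Gamma,\Phi_k}.
$$
Let $Q_{ik}=\inr{(\Phi_i-\E\Phi_i)\Gamma,\Phi_k-\E\Phi_k}$. The two expressions differ by $\alpha_i+\beta_k$, where $|\alpha_i|,|\beta_k|\lesssim T$. They are equal if $\varphi=f$, because $\E\xi^3=0$. By \eqref{eq:bern}, $|\inr{\varphi(x_i),\varphi(x_k)}|\lesssim\sqrt T+1/\rho$, and each row of $K$ has Euclidean norm $\lesssim\sqrt{nT}$. So each row of $Q$ has Euclidean norm
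\begin{equation} \label{eq:rows}
\lesssim(\sqrt T+1/\rho)\sqrt{nT}\lesssim\eta n/\rho.
\end{equation}

Let $\Phi_i^\circ$ be $\Phi_i$ with its entries $(j,j)$ set to zero. Then $\Phi_i-\E\Phi_i$ is the sum of $\Phi_i^\circ$ and a diagonal matrix with diagonal $\chi(x_i)$. For a fixed $T\times D$ matrix $M$,
$$
\inr{\Phi_i^\circ,M}=\sum_{j,l\leq T,\ j\neq l}M_{jl}\varphi(x_{ij})x_{il}+\inr{\varphi(x_i),M(0,z_i)}.
$$
The two terms are uncorrelated, and their second moments are at most $2\|M\|_F^2$ and $\|M(0,z_i)\|_2^2$. By Lemma \ref{lemma:prep},
\begin{equation} \label{eq:cov}
\sum_{i\in J^+}\E\inr{\Phi_i^\circ,M}^2\leq6n\|M\|_F^2.
\end{equation}

Let $t_i\in\R^T$ be the diagonal of $\Phi_i^\circ\Gamma$, and let $N_b$ have rows $(t_i)_{i\in J_b^+}$. The $j$-th entry of $t_i$ is $\varphi(x_{ij})\sum_{l\neq j}s_{il}\Gamma_{lj}$, so $\|t_i\|_2^2\lesssim\eta^2T/\rho$. Since $t_i$ is also the diagonal of $\Phi_i^\circ(\Gamma-I)$, \eqref{eq:cov} gives $\|\sum\E t_it_i^\top\|\lesssim\eta^2n$. Hence $\|N_b\|\lesssim\eta\sqrt{n/\rho}$ by \eqref{eq:psd}. With $\Gamma_0=\mathrm{diag}(\Gamma_{jj})_{j\leq T}$ and $Q^\circ_{ik}=\inr{\Phi_i^\circ\Gamma,\Phi_k^\circ}$,
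$$
Q=\chi(X_1)\Gamma_0\chi(X_2)^\top+\chi(X_1)N_2^\top+N_1\chi(X_2)^\top+Q^\circ.
$$
The first three terms add up to $\chi(X_1)\chi(X_2)^\top+\tO(\eta n/\rho)$. Their rows have norm $\lesssim\sqrt{nT}/\rho$, so the rows of $Q^\circ$ also satisfy \eqref{eq:rows}.

It remains to bound $\|Q^\circ\|$. Since $\|\Phi_k^\circ\|_F\lesssim T$, \eqref{eq:psd} and \eqref{eq:cov} show that $\|\sum_ka_k\Phi_k^\circ\|_F^2\leq12n+\tO(T^2)$ for every unit vector $a\in\R^{J_2^+}$. Condition on the rows in $I_2$. The rows of $Q^\circ$ are then independent, and by \eqref{eq:cov} the sum of their second moment matrices has norm at most $Cn(n+\tO(T^2))$. Another application of \eqref{eq:psd} gives
$$
\|Q^\circ\|^2\leq Cn^2+\tO(nT^2+\eta^2n^2/\rho^2).
$$
In case (a), $nT^2\leq\eta^2n^2/\rho^2$, and the claim follows.
\endproof

The third estimate identifies the intended value of $H$. Let $\mu_b\in\R^T$ be the average of $\psi(x_i)$ over $J_b^-$; by \eqref{eq:bern}, $\|\mu_b\|_2\lesssim\sqrt{T/n}$. Let $\Psi_b$ have rows $\psi(x_i)-\mu_b$ for $i\in J_b^-$ and zero rows for $i\in J_b\setminus J_b^-$, and set
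$$
H^*=(m\kappa)^{-2}\Psi_1\Psi_2^\top.
$$

\begin{Lemma} \label{lemma:lift}
On an overwhelming event, $\|\Lambda(H^*)-\mathcal U\|_\cK\lesssim\eta$.
\end{Lemma}

\proof Put $M_{bj}=\sum_{i\in J_b^-}(\psi(x_{ij})-\mu_{bj})s_is_i^\top$. The tensor $\Lambda(H^*)$ is obtained from $(m\kappa)^{-2}\sum_jM_{1j}\otimes M_{2j}$ by applying $A$ to each index. By \eqref{eq:K} and \eqref{eq:close}, and because $(m\kappa)^2\gtrsim n^2/\rho$, it is enough to prove that
\begin{equation} \label{eq:goal}
\Bigl\|\sum_jM_{1j}\otimes M_{2j}-\kappa^2|J_1^-||J_2^-|\sum_je_j^{\otimes4}\Bigr\|_\cK\lesssim\eta n^2/\rho.
\end{equation}
Let $g_b=\E[\xi\psi(\xi)]\sum_{i\in J_b^-}(0,z_i)$, so that $\|g_b\|_2\leq2n$. Computing $\E\psi(x_{ij})s_is_i^\top$ gives
$$
M_{bj}=M'_{bj}+e_jg_b^\top+g_be_j^\top,\qquad M'_{bj}=\kappa|J_b^-|e_je_j^\top+Z_{bj},
$$
where
$$
Z_{bj}=\sum_{i\in J_b^-}\bigl(\psi(x_{ij})s_is_i^\top-\E\psi(x_{ij})s_is_i^\top\bigr)-\mu_{bj}\sum_{i\in J_b^-}s_is_i^\top.
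$$
Apply \eqref{eq:bern} to the $D\times TD$ matrices $s_i(\psi(x_i)\otimes s_i)^\top$, with $R\lesssim T^{3/2}$ and $\nu\lesssim nT^2$. Together with the bound on $\mu_b$, this shows that the block row $(Z_{b1},\dots,Z_{bT})$ has norm $\lesssim T\sqrt n$. Also, $\|M_{bj}\|\lesssim n/\sqrt\rho$ because $|\psi(\xi)|\lesssim\rho^{-1/2}$. Thus, for $\tau=T\sqrt n+n/\sqrt\rho$, the symmetric matrices $P_j=M'_{bj}$ satisfy
\begin{equation} \label{eq:P}
\Bigl\|\sum_jP_j^2\Bigr\|\lesssim\tau^2,\qquad\max_j\|P_j\|\lesssim n/\sqrt\rho.
\end{equation}

We claim that if symmetric matrices $P_j$ satisfy \eqref{eq:P} and do not depend on the rows in $I_b$, then on an overwhelming event
\begin{equation} \label{eq:claim}
\Bigl\|\sum_jP_j\otimes Z_{bj}\Bigr\|\lesssim(\tau+n/\rho)\sqrt{nT}\lesssim\frac{n^2}{\rho}\Bigl(\frac{\rho T^{3/2}}n+\sqrt{\frac Tn}\Bigr)\lesssim\frac{\eta n^2}\rho.
\end{equation}
Indeed, let $\Xi_i=(\sum_j\psi(x_{ij})P_j)\otimes s_is_i^\top$. By \eqref{eq:bern}, the first factor has norm at most some $\tau'\lesssim\tau+n/\rho$. Hence $\|\Xi_i\|\leq C\tau'T$ and $\Xi_i^2\preceq C\tau'^2T\,(I\otimes s_is_i^\top)$, and \eqref{eq:bern} bounds $\|\sum_i(\Xi_i-\E\Xi_i)\|$ by $\tO(\tau'\sqrt{nT})$. The remaining term is $(\sum_j\mu_{bj}P_j)\otimes\sum_is_is_i^\top$, whose norm is $\lesssim\|\mu_b\|_2\,\tau n\lesssim\tau\sqrt{nT}$. This proves the claim.

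Use \eqref{eq:claim} with $b=2$ and $P_j=M'_{1j}$. Then use it with $b=1$ and $P_j=\kappa|J_2^-|e_je_j^\top$, exchanging the two factors. By \eqref{eq:K}, we obtain \eqref{eq:goal} with $M'_{bj}$ in place of $M_{bj}$.

The difference $\sum_j(M_{1j}\otimes M_{2j}-M'_{1j}\otimes M'_{2j})$ is a sum of four tensors. One is $\sum_jg_1e_j^\top\otimes M_{2j}$, another is $\sum_jM'_{1j}\otimes g_2e_j^\top$, and the other two have $e_jg_b^\top$ in place of $g_be_j^\top$. Each has an unfolding of rank one. By \eqref{eq:P}, both $\sum_j\|M'_{bj}\|_F^2$ and $\sum_j\|M_{bj}\|_F^2$ are $\lesssim T\tau^2$, so each of the four has Frobenius norm $\lesssim n\sqrt T\tau$. By \eqref{eq:K}, they contribute $\lesssim n\tau/\sqrt T\lesssim\eta n^2/\rho$ to \eqref{eq:goal}.
\endproof

\noindent{\bf Proof of Lemma \ref{lemma:main}.} For (1), take $B^*=\sum_jw_jw_j^\top$, $H=H^*$ and $L=\mathcal U$. We have $B^*=UU^\top+\tO(\eta)$, so $\|B^*\|\leq2$ and $\|B^*-I\|_*\leq d+\tO(\eta T)=o(T)$. The columns of $\Psi_b$ sum to zero, so $H^*=\Pi_1H^*\Pi_2$. The last line of \eqref{eq:program} follows from Lemma \ref{lemma:lift}.

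By Lemma \ref{lemma:gram}, $\|\Psi_b-\Pi_b\psi(X_b)\|\lesssim\eta\sqrt n$. Hence $H^*$ is within $\tO(\eta/(m\sigma^2))$ of
$$
H'=(m\kappa)^{-2}\,\Pi_1\psi(X_1)\psi(X_2)^\top\Pi_2.
$$
Observe that $Y_1B^*Y_2^\top=X_1X_2^\top$. In case (b) this means that $\cH(B^*)=H'$. In case (a), apply Lemma \ref{lemma:hadamard} to the identity function, for which $\chi=\sigma f$. The projections $\Pi_b$ annihilate the terms with $\alpha$ and $\beta$. Since $\sigma^2\geq1/(2\rho)$,
$$
\|\cH(B^*)-H'\|\leq\frac{Cn+\tO(\eta n/\rho)}{m^2\sigma^4}\leq\frac{C\rho+o(1)}{m\sigma^2}.
$$
As $\rho\leq c\eps$, (1) follows.

Turning to (2), we first show that simultaneously for all $B$ with $\|B\|\leq2$,
\begin{equation} \label{eq:corr}
\bigl|\sigma^2\tr\bigl(F_1^\top\cH(B)F_2\bigr)-\tr(U^\top BU)\bigr|\leq(\eps+o(1))T,\qquad\text{where }F_b=f(X_b).
\end{equation}
In case (b), Lemma \ref{lemma:gram} gives $F_b^\top\Pi_bY_b=(m\kappa/\sigma)U^\top+\tO(\eta n)$, and \eqref{eq:corr} follows because $\sigma\lesssim|\kappa|$.

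In case (a), the first term in \eqref{eq:corr} equals
$$
\frac1{m^2\sigma^2}\bigl\langle(Y_1BY_2^\top)\circ K,\ \Pi_1F_1F_2^\top\Pi_2\bigr\rangle.
$$
By Lemma \ref{lemma:gram}, the average row of $F_b$ has norm $\lesssim\eta$. Therefore $\Pi_1F_1F_2^\top\Pi_2=F_1F_2^\top+a\one^\top+\one a'^\top$ with $\|a\|_1,\|a'\|_1\lesssim\eta n$. The last two terms are negligible, since
$$
\bigl|\bigl\langle(Y_1BY_2^\top)\circ K,\ a\one^\top\bigr\rangle\bigr|=\Bigl|\sum_ia_i\,y_i^\top BY_2^\top Y_2y_i\Bigr|\lesssim\eta n^2T,
$$
and likewise for $a'$. For the remaining term, Lemma \ref{lemma:hadamard} with $\varphi=f$ gives
$$
\bigl\langle Y_1BY_2^\top,\ (F_1F_2^\top)\circ K\bigr\rangle=\tr\bigl(\chi(X_1)^\top Y_1BY_2^\top\chi(X_2)\bigr)+\inr{Y_1BY_2^\top,E}.
$$
Here $\E[\xi\chi(\xi)]=\sigma$, so Lemma \ref{lemma:gram} applied to $\sqrt\rho\,\chi$ shows that $\chi(X_b)^\top Y_b=m\sigma(U^\top+\tO(\eta))$. Also, $\|Y_1BY_2^\top\|_*\leq CnT$, and thus $|\inr{Y_1BY_2^\top,E}|\leq(C\rho+o(1))m^2\sigma^2T$. This proves \eqref{eq:corr}.

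Now let $(B,H,L)$ be any solution of \eqref{eq:program}, and set $\mathcal W=\sum_jw_j^{\otimes4}\in(1+o(1))\cK$. Recall that $\inr{w_j,y_i}^2=\sigma f(x_{ij})+1$, and that the rows and columns of $H$ sum to zero. Therefore
$$
\inr{\Lambda(H),\mathcal W}=\sigma^2\tr(F_1^\top HF_2).
$$
Since $\|F_b\|^2\leq(1+o(1))m$, replacing $H$ by $\cH(B)$ changes the right-hand side by at most $(\eps+o(1))T$. Moreover, $\tr(U^\top BU)\geq T-\|B-I\|_*\geq(1-\eps)T$. With \eqref{eq:corr}, this yields $\inr{\Lambda(H),\mathcal W}\geq(1-3\eps-o(1))T$. The last constraint in \eqref{eq:program}, together with \eqref{eq:close}, then gives $\inr{L,\mathcal U}\geq(1-4\eps-o(1))T$. Finally, $\|L\|_F^2\leq D=(1+o(1))T$ and $\|\mathcal U\|_F^2=T$, so $\|L-\mathcal U\|_F^2\leq(8\eps+o(1))T$.
\endproof

\vskip0.4cm
We can now finish the proof of Theorem \ref{thm:main}. Let $\theta=c\delta$, $\eps=\delta\theta^2/20$ and $\rho_0=c\eps$. The algorithm solves \eqref{eq:program} and computes the list of Corollary \ref{cor:round}. For each $w$ in that list it outputs the vector $\hat v$ given by
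$$
\hat v(i)=\inr{w,y_i}\ \ \text{for }i\in I_0\cup J,\qquad\hat v(i)=0\ \ \text{otherwise}.
$$
Suppose that $\|w-u_j\|_2\leq C\theta$. On $I_0\cup J$ we have $\hat v(i)-v_j(i)=\inr{w-w_j,y_i}$, and the matrix with rows $(y_i)_{i\in I_0\cup J}$ has norm at most $C\sqrt n$. By Lemma \ref{lemma:gram}, the restriction of $v_j$ to the other coordinates has norm $\lesssim\eta\sqrt n$. By \eqref{eq:bern}, $\|v_j\|_2^2=(1+o(1))n$. Hence
$$
\|\hat v-v_j\|_2\leq(C\theta+o(1))\sqrt n\leq\delta\|v_j\|_2.
$$

Let $\mathcal E_j$ be the event that the output contains a vector within $\delta\|v_j\|_2$ of $v_j$. We have shown that with probability $1-o(1)$, all but $\delta T/2$ of these events occur. The output depends on $v_1,\dots,v_T$ only through $\widetilde W$, which is a symmetric function of these independent, identically distributed vectors. So the events $\mathcal E_j$ all have the same probability, and for large $n$
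$$
\Pr(\mathcal E_1)=\frac1T\sum_{j=1}^T\Pr(\mathcal E_j)\geq1-\frac\delta2-o(1)\geq1-\delta.
$$
\endproof

\appendix
\section{Proof of Corollary \ref{cor:gaussian}} \label{sec:gaussian}
Write the first $n$ samples as the rows of a matrix $Y=vu^\top+G$. Since $Gu=0$, the column space of $Y$ is $V+\R v$, where $V$ is the column space of $G$ and is independent of $v$. Apply Theorem \ref{thm:main} with accuracy $\delta'=\delta/100$. For each $\hat v$ in the list, let $w$ minimize $\|Yw-\hat v\|_2$.

The rows of $Y$ are isotropic, and on an overwhelming event their squared norms are $\lesssim d+1/\rho$. Gaussian tails make the effect of truncation negligible, so \eqref{eq:bern} gives $\|Y^\top Y/n-I\|=o(1)$. If $\|\hat v-v\|_2\leq\delta'\|v\|_2$, then $\|Y(w-u)\|_2\leq\delta'\|Yu\|_2$, and hence $\|w-u\|_2\leq2\delta'$. After normalization we have a list of polynomially many unit vectors, one of which satisfies $\inr{w,u}\geq1-4\delta'$.

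For every unit vector $w$ we have $\E\inr{w,\xi u+g}^3=\kappa\inr{w,u}^3$. The variable $\inr{w,\xi u+g}^3$ has variance $\lesssim\rho^{-2}$, and on an overwhelming event its absolute value is $\lesssim\rho^{-3/2}$. By \eqref{eq:bern} and a union bound, its average over the other $n$ samples has error
$$
\lesssim\frac1{\rho\sqrt n}+\frac1{\rho^{3/2}n},
$$
which is $o(|\kappa|)$, for every $w$ in the list. Let $\hat u$ maximize that average divided by $\kappa$. Then $\inr{\hat u,u}^3\geq(1-4\delta')^3-o(1)\geq1-\delta$, and so $\inr{\hat u,u}\geq1-\delta$.
\endproof

\end{document}
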